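\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Sublinear Time Approximate Sum via Self-Adjusting Stratified Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study $(1+\epsilon)$-approximation of the sum $S$ of a list $a_1,\ldots,a_n$ in $[0,1]$ with failure probability $\alpha$. Let $\ell=\ln(5/\alpha)$. Fu, Li and Peng obtained time $O(n\log\log n/S)$ for constant $\epsilon$ and $\alpha$. The estimator of Dagum, Karp, Luby and Ross takes time $O(\ell n^2\sigma^2/(\epsilon S)^2+\ell n/(\epsilon S))$, where $\sigma^2$ is the variance of the items, and this is optimal when only sampled values are seen. We go below that bound by using the positions of the items, with no promise about the input. For any fixed $\gamma>0$, our algorithm reads at most
\[
\min_P\Bigl[(2+\gamma)\frac{\ell\,W(P)^2}{\epsilon^2S^2}+O\Bigl(\frac{\ell n+\sqrt\ell\,H(P)}{\epsilon S}\Bigr)\Bigr]
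\]
items, with probability $1-\alpha$. Here $P$ ranges over all partitions of the list into intervals $I$, $H(P)=(\sum_I|I|^{2/3})^{3/2}$, $W(P)=\sum_I|I|\sigma(I)$, and $\sigma(I)$ is the root mean square distance of the piece $I$ from a monotone sequence. The bound is never of larger order than the earlier ones, and it can be smaller by a factor of order $1/\epsilon$. We prove that each of its three terms is necessary and that the constant $2$ cannot be lowered.
\end{abstract}

\centerline{{\bf Key words:} Approximate Sum; Stratified Sampling; Sublinear Time.}

\section{Introduction}

Adding up a long list is a basic task in data processing, and one would like to do it approximately while reading few items. Let $L=a_1,\ldots,a_n$ be a list in $[0,1]$ with sum $S$ and variance $\sigma^2=\frac1n\sum_i(a_i-S/n)^2$. A number in $[S/(1+\epsilon),(1+\epsilon)S]$ is called a {\it $(1+\epsilon)$-approximation}. An algorithm is {\it $(\epsilon,\alpha)$-correct} if on every list it outputs such a number with probability at least $1-\alpha$. Throughout, $\epsilon,\alpha\in(0,1)$ and $\ell=\ln(5/\alpha)$.

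In~\cite{FLP}, Fu, Li and Peng gave an $O(n\log\log n/S)$ time algorithm and an $\Omega(n/S)$ lower bound for constant $\epsilon$ and $\alpha$. The gap between the two is already closed by the estimator of Dagum, Karp, Luby and Ross~\cite{DKLR}, which on uniform samples from $L$ takes expected time
\begin{equation}\label{dklr}
O\Bigl(\frac{\ell n^2\sigma^2}{\epsilon^2S^2}+\frac{\ell n}{\epsilon S}\Bigr).
\end{equation}
They proved this optimal, distribution by distribution, for algorithms that see only independent sampled values. In~\cite{NRTT}, Narayanan, Rozho\v n, T\v etek and Thorup carried such optimality over to stored inputs, charging an algorithm for the worst ordering of its input. Leading constants have also been studied. For example, Huber~\cite{Huber} obtained the constant $2$ when a bound on the relative variance is given. To our knowledge, (\ref{dklr}) is the best order of growth known for general lists.

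The order of the items can help. Sorted lists are easy when sortedness is promised~\cite{Fu}. For given strata, the best allocation of samples is due to Neyman~\cite{Neyman}. This allocation can be learned while sampling~\cite{EJ,CMA}, and valid sequential tests are available~\cite{SSS}. The work closest to ours is that of Carpentier and Munos~\cite{CM}, who also choose the strata. For a fixed budget, and under a tail condition on the standardized noise, they bound a proxy for the mean squared error in terms of the best partition in a dyadic hierarchy. The sum of the $2/3$ powers of the stratum sizes already appears in their bound, multiplied by logarithmic factors. Their result does not tell the algorithm when a required accuracy has been reached. Jain, Hickernell, Owen and Sorokin~\cite{JHOS} do certify the accuracy of evenly spread samples for all integrands in $[0,1]$. Their rate for integrands of bounded variation corresponds to $\epsilon^{-3/2}$ samples.

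In this paper we give an $(\epsilon,\alpha)$-correct algorithm that competes with every partition into intervals and loses no logarithmic factor. For an interval $I$ of positions, let
\[
\sigma(I)=\min_g\Bigl(\frac1{|I|}\sum_{i\in I}(a_i-g_i)^2\Bigr)^{1/2},
\]
where $g$ ranges over the nondecreasing and the nonincreasing sequences in $[0,1]$. Thus $\sigma(I)$ is at most the standard deviation of the items in $I$. A {\it partition} $P$ divides $\{1,\ldots,n\}$ into intervals, called {\it pieces}. Put
\[
W(P)=\sum_{I\in P}|I|\sigma(I),\qquad H(P)=\Bigl(\sum_{I\in P}|I|^{2/3}\Bigr)^{3/2}\le n\sqrt{|P|}.
\]
Theorem~\ref{main} replaces $n\sigma$ in (\ref{dklr}) by $W(P)$, with leading constant $2+\gamma$, at the extra cost $O(\sqrt\ell H(P)/(\epsilon S))$. The algorithm is not told $P$. The partition with one piece recovers (\ref{dklr}). On a list with constant variance that is close to a few monotone runs, the time drops from order $\ell/\epsilon^2$ to order $\ell/\epsilon$. Theorem~\ref{uniform} shows that a weaker bound of this kind holds even with the uniform samples used in~\cite{FLP}. The gain concerns the dependence on $\epsilon$. For fixed small $\epsilon$ and $\alpha$, the time $O(\min\{n,n/S\})$ cannot be improved on any list (Theorem~\ref{lb1}).

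\section{Randomized Algorithm for the Sum Problem}

Reading an item, an arithmetic operation (including a logarithm or a rounding), and drawing a uniform point from an interval each take unit time. An item that is read repeatedly counts once in the number of items read. A bound with $S$ in the denominator is infinite when $S=0$.

\subsection{Chernoff Bounds}

We use the inequalities of Hoeffding and Bernstein, and a standard martingale form of the Chernoff bound.

\begin{theorem}[see \cite{BLM}]\label{bernstein}
Let $X$ be a sum of finitely many independent random variables $X_j$, and let $u>0$.
\begin{enumerate}
\item If each $X_j$ lies in an interval of length $c_j$, then $\Pr(|X-\E X|\ge u)\le2\exp(-2u^2/\sum_jc_j^2)$.
\item If $|X_j-\E X_j|\le c$ for all $j$ and ${\rm Var}(X)\le v$, then $\Pr(|X-\E X|\ge u)\le2\exp(-u^2/(2v+2cu/3))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{chernoff}
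Let $X_1,X_2,\ldots\in[0,c]$ be adapted to a filtration $(\mathcal F_j)$. Suppose that $X=\sum_jX_j$ and $A=\sum_j\E[X_j\mid\mathcal F_{j-1}]$ are almost surely finite. For $\theta\in(0,1]$ and $u>0$, each of the events
\[
X\ge(1+\theta)A+u\qquad\mbox{and}\qquad X\le(1-\theta)A-u
\]
has probability at most $e^{-\theta u/c}$.
\end{theorem}

\begin{proof}
Scale so that $c=1$, and let $\mu_j=\E[X_j\mid\mathcal F_{j-1}]$. By convexity,
\[
\E[e^{\pm\theta X_j}\mid\mathcal F_{j-1}]\le1+(e^{\pm\theta}-1)\mu_j\le e^{(\pm\theta+\theta^2)\mu_j}.
\]
Iterating and applying Fatou's lemma gives $\E\exp(\pm\theta(X-A)-\theta^2A)\le1$. Markov's inequality finishes the proof. \qed
\end{proof}

\subsection{A Sublinear Time Algorithm}

\begin{theorem}\label{main}
For every constant $\gamma\in(0,1)$ there are a constant $C=O(\gamma^{-4})$ and an algorithm with the following property. Given $\epsilon$, $\alpha$ and any list $L$ in $[0,1]$, with probability at least $1-\alpha$ it outputs a $(1+\epsilon)$-approximation, reads at most $\min\{n,B\}$ items and takes time $O(\min\{n,B\})$, where
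\[
B=\min_P\Bigl[(2+\gamma)\frac{\ell\,W(P)^2}{\epsilon^2S^2}+C\,\frac{\ell n+\sqrt\ell\,H(P)}{\epsilon S}\Bigr].
\]
Its expected time is also $O(\min\{n,B\})$.
\end{theorem}

\begin{definition}
We regard $L$ as the function $f(u)=a_{\lceil u\rceil}$ on $(0,n]$, whose integral is $S$. A piece $\{i,\ldots,i'\}$ is identified with $(i-1,i']$. A {\it block} is a real interval $(p,p']\subseteq(0,n]$. A {\it sample from a block} is the value of $f$ at a fresh uniform point of the block.
\end{definition}

We first explain the idea. The algorithm cuts $(0,n]$ into blocks and then takes equally many samples from each block. To reproduce Neyman's allocation, the block length $x$ should satisfy $x^2v\approx\beta$, where $v$ is the local variance and $\beta$ is a common target. Instead of estimating $v$, we scan from left to right. Two samples from the current block give a number $D$ with mean $v$, and the next block gets length $x+\delta(\beta/x-xD)$. The rule resembles additive increase with multiplicative decrease in congestion control~\cite{CJ}.

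The analysis telescopes this rule in two ways. Telescoping $x^2$ shows that $N$ blocks have total variance at most about $N\beta$, whatever the list is. So the number of blocks certifies the accuracy. Telescoping a truncation of $x$ inside each piece shows that $N$ is at most about $W(P)/\sqrt\beta$. The final cost is governed by the product $N\cdot N\beta\approx W(P)^2$. A suitable $\beta$ is found by doubling. The error probabilities of the phases decrease so fast that their sum costs no $\log\log$ factor. Phase 0, which finds the scale of $S$, is the stopping rule of~\cite{DKLR}.

\vskip 8pt
\noindent{\bf Algorithm Scan-Sum$(\epsilon,\alpha,\delta,n,L)$}

\noindent Input: $\epsilon,\alpha\in(0,1)$, a constant $\delta\in(0,1/20]$, and a list $L$ of $n$ items in $[0,1]$.

\noindent Guard: if the steps below ask for more than $n$ samples in total, read the whole list, output its sum and stop.

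\noindent Steps:
\begin{enumerate}
\item Phase 0:
\item\quad Let $z:=\ell/\delta^2$. Sample from $(0,n]$ until the samples add up to at least $z$. Let $\tau$ be their number.
\item\quad Let $\hat S:=(1-2\delta)zn/\tau$ and $\Delta:=\epsilon\hat S/(1+\epsilon)$.
\item Phase $t$, for $t=1,2,\ldots$:
\item\quad Let $m:=2^t\ell n/(\delta^2\Delta)$, $b:=n/(\delta m)$ and $\beta:=\Delta^2/(\delta\ell m)$.
\item\quad Let $p_0:=0$ and $x_1:=b$.
\item\quad For $j=1,2,\ldots$, as long as $p_{j-1}<n$:
\item\label{abort}\qquad If $j>m$, abandon this phase and enter Phase $t+1$.
\item\qquad Let $p_j:=\min\{n,p_{j-1}+x_j\}$ and $J_j:=(p_{j-1},p_j]$.
\item\qquad Take two samples from $J_j$. Let $D_j$ be half their squared difference.
\item\label{update}\qquad Let $x_{j+1}:=\min\{b,\ (1-\delta D_j)x_j+\delta\beta/x_j\}$.
\item\quad Let $N$ be the number of blocks, and $r:=\lceil2(1+5\delta)(N+\delta m)/(\delta m)\rceil$.
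\item\label{final}\quad Take $r$ new samples from each $J_j$, and let $\bar f_j$ be their average.
\item\quad Output $\sum_{j=1}^N|J_j|\bar f_j$ and stop.
\end{enumerate}
{\bf End of Algorithm}
\vskip 8pt

In the lemmas we assume $S>0$ and ignore the guard.

\begin{lemma}\label{scale}
With probability at least $1-2e^{-\ell}$ we have $\hat S\le S\le(1+8\delta)\hat S$. Moreover, $\E[(S/\hat S)^2]=O(1)$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{chernoff} to the samples of Phase 0, followed by zeros. Then $z\le X<z+1\le(1+\delta)z$ and $A=\tau S/n$. Take $\theta=\delta$ and $u=\delta z$. With probability at least $1-2e^{-\ell}$,
\[
(1-2\delta)z\le\frac{1-\delta}{1+\delta}\,z\le A\le\frac{1+2\delta}{1-\delta}\,z\le(1+4\delta)z.
\]
The first claim follows because $S/\hat S=A/((1-2\delta)z)$. Taking $u=vz$ instead gives $\Pr((1-\delta)A\ge(2+v)z)\le e^{-v}$ for every $v>0$, which implies the second claim. \qed
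\end{proof}

Lemmas~\ref{lengths} to~\ref{count} hold for every outcome of Phase 0, and their probabilities are conditional on that outcome. Since $\tau\ge z$, we have $\Delta\le n$. The parameters of Phase $t$ therefore satisfy
\begin{equation}\label{params}
\delta m\ge1,\qquad b=\frac{\delta\Delta}{2^t\ell},\qquad\frac{m\beta}{b^2}=\frac{4^t\ell}{\delta^3}.
\end{equation}
For the analysis, imagine that the scan of every phase is run to its end, without line~\ref{abort}, and let $N$ be its number of blocks. The algorithm stops in the first phase with $N\le m$. Let $v_j$ be the variance of a sample from $J_j$. The block $J_j$ is determined by the earlier samples. Given those, $D_j\in[0,1/2]$ has mean $v_j$.

\begin{lemma}\label{lengths}
If $b\le\sqrt\beta$, then every $x_j$ equals $b$. Otherwise every $x_j$ lies in $[\sqrt\beta,b]$. In both cases the scan is finite, and
\[
\sum_{j=1}^Nx_j^2D_j\le\frac{2+\delta}{2-\delta}\,\beta N+\frac{b^2}\delta .
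\]
\end{lemma}

\begin{proof}
If $b\le\sqrt\beta$, then $\beta/b\ge b$. So line~\ref{update} keeps the value $b$, and each term of the sum is at most $\beta$.

Let $b>\sqrt\beta$. The function $(1-\delta)x+\delta\beta/x$ is increasing for $x\ge\sqrt\beta$ and fixes $\sqrt\beta$. Hence $x_j\ge\sqrt\beta$ by induction. Squaring line~\ref{update} and using $D_j^2\le D_j$ and $\beta/x_j^2\le1$, we get
\[
x_{j+1}^2\le x_j^2-(2\delta-\delta^2)x_j^2D_j+(2\delta+\delta^2)\beta .
\]
Sum over $j$, and use $x_1=b$ and $2\delta-\delta^2\ge\delta$. \qed
\end{proof}

\begin{lemma}\label{accuracy}
With probability at least $1-e^{-4^t\ell}$, the blocks of Phase $t$ satisfy
\begin{equation}\label{certificate}
\sum_{j=1}^N|J_j|^2v_j\le(1+3\delta)\beta(N+\delta m).
\end{equation}
If line~\ref{final} is executed on blocks satisfying (\ref{certificate}), then, given all the scans, the output is within $\Delta$ of $S$ with probability at least $1-2e^{-\ell}$.
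\end{lemma}

\begin{proof}
Apply Theorem~\ref{chernoff} to the variables $x_j^2D_j\le b^2$, with $\theta=\delta$ and $u=\delta m\beta$. By (\ref{params}), the error probability is at most $e^{-4^t\ell}$, and $b^2/\delta\le\delta^2m\beta$. Outside the error event, Lemma~\ref{lengths} gives
\[
(1-\delta)\sum_jx_j^2v_j\le\frac{2+\delta}{2-\delta}\,\beta N+(1+\delta)\delta m\beta .
\]
Both $\frac{2+\delta}{2-\delta}$ and $1+\delta$ are at most $(1-\delta)(1+3\delta)$, and $|J_j|\le x_j$. This proves (\ref{certificate}).

Given the scans, the output is a sum of $rN$ independent variables in $[0,b]$, and its mean is $S$. Since $(1+\delta)(1+3\delta)\le1+5\delta$, its variance is at most
\[
\frac{(1+3\delta)\beta(N+\delta m)}r\le\frac{\delta m\beta}{2(1+\delta)}=\frac{\Delta^2}{2(1+\delta)\ell}.
\]
Also $b\le\delta\Delta/(2\ell)$. By part 2 of Theorem~\ref{bernstein}, an error of $\Delta$ or more has probability at most $2\exp(-\ell/(\frac1{1+\delta}+\frac\delta3))\le2e^{-\ell}$. \qed
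\end{proof}

We now bound the number of blocks. Fix a partition $P$. An {\it inner block} of a piece $I$ is a block that lies in $I$ and is not the last block of the scan. The inner blocks of $I$ are consecutive, and each has length exactly $x_j$.

\begin{lemma}\label{piece}
Assume $b>\sqrt\beta$. Let $I$ be a piece with $N_I$ inner blocks. Let $0<y\le b/4$ and $\phi_j=\min\{x_j,4y\}$. With sums taken over the inner blocks of $I$,
\begin{align}
N_I&\le\frac{|I|}{2y}+\frac{2y^2}{\delta\beta}+\frac y{2\beta}\sum_j\phi_jD_j,\label{piece1}\\
\sum_j\phi_jv_j&\le(1+\delta)|I|\sigma(I)^2+\frac{2y}\delta.\label{piece2}
\end{align}
\end{lemma}

\begin{proof}
Call $j$ {\it short} if $x_j\le2y$. For short $j$ we have $x_j+\delta\beta/x_j\le(1+\delta)x_j\le4y\le b$. So no truncation occurs in $x_{j+1}$ or in $\phi_{j+1}$, and
\[
\phi_{j+1}-\phi_j=\delta\beta/x_j-\delta\phi_jD_j.
\]
For every other $j$, the inequality $x_{j+1}\ge(1-\delta D_j)x_j$ gives $\phi_{j+1}-\phi_j\ge-\delta\phi_jD_j$. These differences add up to at most $4y$. Therefore
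\[
\sum_{j\ {\rm short}}\frac1{x_j}\le\frac{4y}{\delta\beta}+\frac1\beta\sum_j\phi_jD_j .
\]
Now $1\le\frac{x_j}{2y}+\frac y{2x_j}$ for short $j$, and $1\le\frac{x_j}{2y}$ for the other $j$. Adding these inequalities and using $\sum_jx_j\le|I|$ proves (\ref{piece1}).

Let $g$ be a monotone sequence attaining $\sigma(I)$, viewed as a step function. Let $\rho_j^2$ be the average of $(f-g)^2$ on $J_j$, and let $o_j=\max_{J_j}g-\min_{J_j}g$. Then $\sum_jx_j\rho_j^2\le|I|\sigma(I)^2$, and $\sum_jo_j\le1$ by monotonicity. The triangle inequality for standard deviations gives
\[
v_j\le(\rho_j+o_j/2)^2\le(1+\delta)\rho_j^2+\frac{o_j}{2\delta}.
\]
Multiply by $\phi_j$, use $\phi_j\le x_j$ in the first term and $\phi_j\le4y$ in the second, and sum. This proves (\ref{piece2}). \qed
\end{proof}

\begin{lemma}\label{count}
Let $G=(H(P)^2/\beta)^{1/3}$. With probability at least $1-e^{-4^t\ell}$, the scan of Phase $t$ satisfies
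\begin{equation}\label{blocks}
N\le(1+2\delta)\frac{W(P)}{\sqrt\beta}+\frac{4G}\delta+4\delta m .
\end{equation}
\end{lemma}

\begin{proof}
If $b\le\sqrt\beta$, then $N\le n/b+1\le2\delta m$. So assume $b>\sqrt\beta$. Put $G_I=(|I|/\sqrt\beta)^{2/3}$, so that $G=\sum_IG_I$.

Consider the blocks, other than the last one, that lie in no single piece. Each has length at least $\sqrt\beta$, and each piece meets at most two of them. Those that meet no piece of length at least $\sqrt\beta$ are covered by the shorter pieces. Hence the number of blocks that are not inner is at most
\[
1+2\sum_I\min\{1,|I|/\sqrt\beta\}\le\delta m+2G.
\]

For the inner blocks of $I$, apply Lemma~\ref{piece} with
\[
y_I=\min\bigl\{\sqrt\beta/\sigma(I),\ (\beta|I|)^{1/3},\ b/4\bigr\},
\]
where the first entry is infinite if $\sigma(I)=0$. This choice gives
\[
\frac{|I|}{2y_I}\le\frac{|I|\sigma(I)}{2\sqrt\beta}+\frac{G_I}2+\frac{2|I|}b,\qquad\frac{y_I^2}\beta\le G_I,\qquad y_I\sigma(I)\le\sqrt\beta .
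\]
Let $X_j=y_I\phi_jD_j/(2\beta)$ if $J_j$ is an inner block of $I$, and let $X_j=0$ if $J_j$ is not inner. Put $X=\sum_jX_j$. From (\ref{piece1}) and $n/b=\delta m$,
\[
N\le\frac{W(P)}{2\sqrt\beta}+\Bigl(\frac52+\frac2\delta\Bigr)G+3\delta m+X.
\]
The coefficient of $D_j$ in $X_j$ is determined before $J_j$ is sampled. So by (\ref{piece2}), the conditional means of the $X_j$ add up to
\[
A\le(1+\delta)\frac{W(P)}{2\sqrt\beta}+\frac G\delta .
\]
Since $X_j\le b^2/\beta$, Theorem~\ref{chernoff} and (\ref{params}) give $X\le(1+\delta)A+\delta m$ with probability at least $1-e^{-4^t\ell}$. Then (\ref{blocks}) follows from $\frac12(1+(1+\delta)^2)\le1+2\delta$ and $\frac72+\frac3\delta\le\frac4\delta$. \qed
\end{proof}

These lemmas yield the main theorem.

\begin{proof}[of Theorem~\ref{main}]
If the guard acts, the output is exact, $n$ items are read, and the run without the guard would have taken more than $n$ samples. This always happens when $S=0$. The work per sample is constant. It therefore suffices to assume $S>0$, ignore the guard, and bound the number of samples. Fix a partition $P$, and put
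\[
M_0=\frac{\ell\,W(P)^2}{\Delta^2},\qquad M_1=\frac{\ell n+\sqrt\ell\,H(P)}{\delta^3\Delta}.
\]
We have $2\sum_{t\ge1}e^{-4^t\ell}\le e^{-\ell}$. So with probability at least $1-3e^{-\ell}$, the first conclusion of Lemma~\ref{scale} holds, and (\ref{certificate}) and (\ref{blocks}) hold in all phases. Assume this event. In the next two paragraphs all implied constants are absolute.

{\it Stopping.} In each phase $W(P)/\sqrt\beta=\sqrt{\delta mM_0}$ and $G^3=\delta m\ell H(P)^2/\Delta^2$. If $m\ge M_1$, then $G\le\delta^2m$, and so
\begin{equation}\label{simple}
N\le(1+2\delta)\sqrt{\delta mM_0}+8\delta m .
\end{equation}
If also $m\ge4\delta M_0$, the right side is at most $0.55m+0.4m<m$. Phase 1 has $m\le M_1$. Thus the algorithm stops in a phase with $m\le2\max\{M_1,4\delta M_0\}$.

{\it Number of samples.} Let $m$ and $N$ belong to the last phase. Phase 0 takes $\tau\le\ell n/(\delta^2\hat S)\le M_1$ samples. All the scans together take at most $4m$. Line~\ref{final} takes
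\[
rN\le m+2(1+5\delta)\frac{(N+\delta m)^2}{\delta m}
\]
samples. If $m<M_1$, this is $O(M_1/\delta)$, because $N\le m$. Otherwise (\ref{simple}) gives
\[
\frac{(N+\delta m)^2}{\delta m}\le\bigl((1+2\delta)\sqrt{M_0}+9\sqrt{\delta m}\bigr)^2\le(1+\delta)(1+2\delta)^2M_0+162m .
\]
In both cases the total is at most $(2+O(\delta))M_0+O(M_1/\delta)$. We have $1/\Delta\le(1+\epsilon)(1+8\delta)/(\epsilon S)$. Taking $g=0$ in the definition of $\sigma(I)$ and using the Cauchy--Schwarz inequality shows that $W(P)^2\le nS$. Consequently,
\[
(1+\epsilon)^2\frac{\ell W(P)^2}{\epsilon^2S^2}\le\frac{\ell W(P)^2}{\epsilon^2S^2}+\frac{3\ell n}{\epsilon S},
\]
and the number of samples is at most
\[
(2+O(\delta))\frac{\ell W(P)^2}{\epsilon^2S^2}+O(\delta^{-4})\frac{\ell n+\sqrt\ell H(P)}{\epsilon S}.
\]
Take $\delta$ to be a small constant multiple of $\gamma$, which fixes $C$. Take $P$ to attain the minimum in $B$.

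{\it Accuracy.} By Lemma~\ref{accuracy}, except with further probability $2e^{-\ell}$, the error is at most $\Delta\le\epsilon S/(1+\epsilon)$. The output is then a $(1+\epsilon)$-approximation. The total failure probability is at most $5e^{-\ell}=\alpha$.

{\it Expected time.} Now condition only on Phase 0, with any outcome. A phase costs $O(m/\delta)$. By Lemma~\ref{count}, the phases with $m\ge\max\{M_1,4\delta M_0\}$ are abandoned independently, each with probability at most $1/4$. As $m$ doubles from phase to phase, the conditional expected time for fixed $\delta$ is $O(M_0+M_1)=O((1+(S/\hat S)^2)B)$. Lemma~\ref{scale} completes the proof. \qed
\end{proof}

\begin{corollary}
On every list, the expected time of Scan-Sum is bounded by (\ref{dklr}). In particular, it is $O(n/S)$ for constant $\epsilon$ and $\alpha$.
\end{corollary}

\begin{proof}
For the partition with one piece, $H(P)=n$ and $W(P)^2\le n^2\sigma^2\le nS$. \qed
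\end{proof}

\begin{corollary}\label{runs}
Suppose that $L$ has sum $S$ and arises from a concatenation of $k$ monotone lists by overwriting at most $\epsilon S$ arbitrary items and one interval of at most $\sqrt{\epsilon nS}$ items. Then Scan-Sum takes expected time $O((\ell+\sqrt{k\ell})\,n/(\epsilon S))$.
\end{corollary}

\begin{proof}
Let $P$ consist of the overwritten interval and what remains of the $k$ lists, so that $|P|\le k+2$. The interval contributes at most $\sqrt{\epsilon nS}$ to $W(P)$. The other pieces have $\sum|I|\sigma(I)^2\le\epsilon S$, so by the Cauchy--Schwarz inequality they also contribute at most $\sqrt{\epsilon nS}$. \qed
\end{proof}

Lists in $[0,M]$ are handled by dividing the items by $M$. This leaves the first term of $B$ unchanged and multiplies the second by $M$.

\subsection{An Algorithm with Uniform Random Sampling}

Scan-Sum chooses where to sample. We now allow only pairs $(i,a_i)$ with independent uniform $i$, together with a full reading of the list as a last resort, as in~\cite{FLP}. Each item is predicted by a nearby sampled item, an idea used for Monte Carlo integration by Leluc, Portier, Segers and Zhuman~\cite{LPSZ}. We add a test that makes the answer reliable on every list. Let $V(P)=\sum_{I\in P}|I|\sigma(I)^2$. Then $W(P)^2\le nV(P)\le n^2\sigma^2$.

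\begin{theorem}\label{uniform}
There is an $(\epsilon,\alpha)$-correct algorithm with uniform sampling whose expected time is
\[
O\Bigl(\min\Bigl\{n,\ \min_P\Bigl[\frac{\ell nV(P)}{\epsilon^2S^2}+\frac{(\ell+\sqrt{\ell|P|})\,n}{\epsilon S}\Bigr]\Bigr\}\Bigr).
\]
\end{theorem}

\begin{proof}
Keep the guard and Phase 0, with $\delta=1/20$. In Phase $t$ let $m=\lceil2^t\ell n/(\delta^2\Delta)\rceil$ and $K=m^2\Delta^2/(\ell n^2)$, so that $K\ge32\cdot4^t\ell$. The phase has three steps.
\begin{enumerate}
\item Draw $m$ samples. Let $\hat a_i$ be the item at the largest sampled position not exceeding $i$, or $0$ if there is none.
\item Draw $m$ new samples, and let $Y$ be the sum of $(a_i-\hat a_i)^2$ over them. If $Y>K/16$, enter Phase $t+1$.
\item Draw $m$ new samples, and let $Z$ be the sum of $a_i-\hat a_i$ over them. Output $\sum_{i=1}^n\hat a_i+nZ/m$.
\end{enumerate}
Bucket sorting the first batch gives $\sum_i\hat a_i$ and all required values $\hat a_i$ in expected time $O(m)$.

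Let $R=\sum_{i=1}^n(a_i-\hat a_i)^2$. Given the first batch, $Y$ has mean $mR/n$. If $mR/n>K/4$, then Theorem~\ref{chernoff} with $\theta=1/2$ and $u=K/16$ shows that step 3 is reached with probability at most $e^{-K/32}\le e^{-4^t\ell}$. If $mR/n\le K/4$, the output of step 3 has mean $S$ and variance at most $nR/m\le\Delta^2/(4\ell)$. Its summands deviate from their means by at most $2n/m\le\Delta/(400\ell)$. By Theorem~\ref{bernstein}, its error exceeds $\Delta$ with probability at most $2e^{-\ell}$. Step 3 is executed only once. Together with Lemma~\ref{scale}, the failure probability is at most $5e^{-\ell}=\alpha$.

To bound the time, fix $P$ and $d\ge1$. At most $d|P|$ pairs $(i-d,i)$ have their ends in different pieces. If both ends lie in a piece with best monotone fit $g$, then
\[
(a_i-a_{i-d})^2\le3(a_i-g_i)^2+3(a_{i-d}-g_{i-d})^2+3|g_i-g_{i-d}|,
\]
and the values $|g_i-g_{i-d}|$ add up to at most $d$ within that piece. Hence $\sum_{i>d}(a_i-a_{i-d})^2\le4d|P|+6V(P)$.

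The prediction $\hat a_i$ is taken from position $i-d$ with probability at most $\frac mn(1-\frac dn)^{m-1}\le\frac mne^{-md/(2n)}$. No position up to $i$ is sampled with probability at most $e^{-mi/n}$. Therefore
\[
\E R\le\frac nm+\sum_{d\ge1}\frac mn\,e^{-md/(2n)}\bigl(4d|P|+6V(P)\bigr)\le\frac{17|P|n}m+12V(P).
\]
By Markov's inequality, the phase is abandoned with probability at most $16(17|P|+12mV(P)/n)/K$. This is at most $1/4$ once $m$ exceeds a constant times $\sqrt{\ell|P|}\,n/\Delta+\ell nV(P)/\Delta^2$. The expected time now follows from Lemma~\ref{scale}, as in the proof of Theorem~\ref{main}. \qed
\end{proof}

\section{Lower Bounds}

We treat the three terms of Theorem~\ref{main} in turn. In this section $\epsilon,\alpha\le1/100$ and $n\ge16$. The algorithm may be any $(\epsilon,\alpha)$-correct one. It may choose positions adaptively, and it may depend on all the parameters in the statements. Let $T$ be the number of items it reads.

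The term $\ell n/(\epsilon S)$ is needed on every single list. The proof is the usual argument of hiding a few changed items (compare~\cite{FLP,DKLR}).

\begin{theorem}\label{lb1}
On every list, $T=\Omega(\min\{n,\ell n/(\epsilon S)\})$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $d=\lfloor6\epsilon S\rfloor+1\le n/8$. If at least $n/2$ items are at most $1/2$, change $d$ of them, chosen at random, to $1$. Otherwise change $d$ random items among those above $1/2$ to $0$. The sum moves by more than $3\epsilon S$, so no output is correct for both lists.

A run on $L$ that reads at most $t\le n/8$ items misses all changed positions with probability at least $(1-4t/n)^d\ge e^{-8td/n}$. In that case it gives the same output on the changed list. Hence
\[
(\Pr(T\le t)-\alpha)\,e^{-8td/n}\le\alpha.
\]
For $t=\min\{n/8,\ n\ln(1/\alpha)/(16d)\}$ this gives $\Pr(T\le t)\le\alpha+\sqrt\alpha<1/2$. \qed
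\end{proof}

Thus, for $k=O(\ell)$, Scan-Sum is optimal up to a constant factor on each list in Corollary~\ref{runs}, even against an algorithm designed for that one list.

The next theorem shows that the constant $2$ is optimal, even when the partition and the noise level of each piece are known. The change of measure follows Lai and Robbins~\cite{LR}.

\begin{theorem}\label{lb2}
For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $P$ be a partition, and let $0\le\sigma_I\le\mu_I\le1-\sigma_I$ for $I\in P$. Put $s=\sum_I|I|\mu_I$ and $w=\sum_I|I|\sigma_I$. Assume
\[
\alpha\le c,\qquad0<\epsilon s\le cw,\qquad\ell\sum_I|I|\sigma_I^2\le c\,\epsilon^2s^2 .
\]
Then there is a list with $|S-s|\le\epsilon s$ and $\sigma(I)\le\sigma_I$ for all $I\in P$ on which $T>(2-\gamma)\ell w^2/(\epsilon s)^2$ with probability at least $1-\gamma$.
\end{theorem}

\begin{proof}
Let $\eta=\gamma/20$ and $\kappa=(1+2\eta)\epsilon s/w\le2c$. We take $c$ small in terms of $\eta$. For $\theta\in\{0,\kappa,-\kappa\}$, let $\Pr_\theta$ refer to the random list $a_i=\mu_I+\sigma_I\xi_i$ ($i\in I$), where the $\xi_i\in\{-1,1\}$ are independent with mean $\theta$. Every such list has $\sigma(I)\le\sigma_I$. By Theorem~\ref{bernstein},
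\[
\Pr\nolimits_\theta(|S-s-\theta w|\ge\eta\epsilon s)\le2e^{-\eta^2\ell/(2c)}\le\alpha .
\]
Outside this event, $S>(1+\epsilon)s$ for $\theta=\kappa$, and $S<(1-\epsilon)s$ for $\theta=-\kappa$. So
\begin{equation}\label{sides}
\Pr\nolimits_\kappa(\mbox{output}\le s)\le2\alpha,\qquad\Pr\nolimits_{-\kappa}(\mbox{output}\ge s)\le2\alpha .
\end{equation}

Let $t=\lfloor(2-\gamma)\ell w^2/(\epsilon s)^2\rfloor$. The Cauchy--Schwarz inequality gives $t\le2cn\le n$. Also $t\kappa^2/2\le(1-10\eta)(1+2\eta)^2\ell\le(1-6\eta)\ell$. Reveal $\xi_i$ whenever $a_i$ is read, and pad a run that stops early until it has read $t$ items. Whatever positions are chosen, the first $t$ revealed signs are independent with mean $\theta$. Let $Y$ be their sum. The likelihood ratio of $\Pr_{\pm\kappa}$ to $\Pr_0$ on these signs is
\[
(1-\kappa^2)^{t/2}\Bigl(\frac{1+\kappa}{1-\kappa}\Bigr)^{\pm Y/2}.
\]
By Chebyshev's inequality, $\Pr_0(|Y|>\sqrt{t/\eta})\le\eta$. When $|Y|\le\sqrt{t/\eta}$, the negative logarithm of either ratio is at most
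\[
\frac{t\kappa^2}{2(1-\kappa^2)}+2\kappa\sqrt{t/\eta}\le(1-5\eta)\ell+3\sqrt{\ell/\eta}\le(1-\eta)\ell ,
\]
where the last step uses $\ell\ge\ln(5/c)$. Split the event $T\le t$ according to whether the output is at most $s$, and apply (\ref{sides}). This gives
\[
\Pr\nolimits_0(T\le t)\le\eta+4\alpha e^{(1-\eta)\ell}=\eta+20e^{-\eta\ell}\le2\eta .
\]
Since $\Pr_0(|S-s|\le\epsilon s)\ge1/2$, some list with $|S-s|\le\epsilon s$ has $\Pr(T\le t)\le4\eta\le\gamma$. \qed
\end{proof}

Fix any proportions $|I|/n$ and any values $\mu_I,\sigma_I$ with $w>0$. The assumptions hold when $\epsilon$ and $\alpha$ are small and $n$ is then taken large. In this regime the second term of $B$ is only $O(\epsilon)$ times $\ell w^2/(\epsilon s)^2$. So Theorems~\ref{main} and~\ref{lb2} agree in the leading constant.

Finally, the term with $H(P)$ is needed even for piecewise monotone lists, and for pieces of any proportions. The hard lists contain hidden bumps, in the tradition of Bakhvalov~\cite{Bakhvalov}.

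\begin{theorem}\label{lb3}
Let $P$ be a partition, $H=H(P)$, $0<\mu\le1/2$ and $s=\mu n$. Assume that the numbers $u_I=\epsilon s\,\ell^{-1/2}(|I|/H)^{1/3}$ satisfy $1\le u_I\le\mu|I|$ for all $I\in P$. Then there are a list with $s\le S\le2s$ and a partition $P'$ with $W(P')=0$ and $H(P')\le\sqrt2H$, such that on this list $T=\Omega(\min\{n,\sqrt\ell H/(\epsilon s)\})$ with probability at least $1/2$.
\end{theorem}

For fixed proportions, $\mu$ and $\alpha$, the assumption again holds when $\epsilon$ is small and $n$ is then taken large.

\begin{proof}
Write $\Delta=\epsilon s$, so that $\sum_Iu_I^2=\Delta^2/\ell$. Call $I$ {\it large} if $u_I>\Delta/(400\ell)$, and {\it small} otherwise. There are at most $400^2\ell$ large pieces. By H\"older's inequality, they contribute $O(\ell^{1/3}n^{2/3})$ to $\sum_I|I|^{2/3}=H^{2/3}$. If they contribute at least half of this sum, then $H=O(\sqrt\ell\,n)$, and Theorem~\ref{lb1} for the constant list $\mu,\ldots,\mu$ proves the claim. So assume that they contribute less than half. With $q_I=\lfloor u_I\rfloor\ge u_I/2$, we have
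\[
\frac{\Delta^2}{8\ell}\le Q:=\sum_{I\ {\rm small}}q_I^2\le\frac{\Delta^2}\ell .
\]

In each small piece mark $k_I=\lfloor|I|/q_I\rfloor\ge|I|/(2u_I)$ disjoint intervals of length $q_I$, called slots. Start from the constant list. Independently in each small piece, with probability $p_I$, choose a uniform slot and raise its items by $1/2$. Every resulting list has $s\le S\le2s$. Each piece can be cut into at most two monotone parts, and this gives $P'$.

Under $\Pr_0$ let $p_I=1/2$. Under $\Pr_1$ let $p_I=1/2+\kappa q_I\le3/4$, where $\kappa=100\ell/\Delta$. The two means of $S$ differ by $\kappa Q/2>6\Delta$. By Theorem~\ref{bernstein}, $S$ is within $\Delta$ of its mean except with probability $2e^{-8\ell}\le\alpha$. A correct output is within $2\Delta$ of $S$. Let $F$ be the event that $T\le t$ and the output exceeds the midpoint of the two means. Then $\Pr_0(F)\le2\alpha$. If $\Pr_1(T\le t)\ge1/2$, then $\Pr_1(F)\ge0.48$. By data processing, the Kullback--Leibler divergence of $\Pr_1$ from $\Pr_0$ on the random choices of the algorithm and its first $t$ answers is then at least
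\begin{equation}\label{kl}
0.48\ln\frac1{2\alpha}-\ln2=\Omega(\ell).
\end{equation}

An answer is determined by the earlier ones unless it comes from a new slot in a small piece $I$ where no raised slot has been found. Suppose that $j<k_I$ slots of $I$ were seen before. The new slot is raised with conditional probability $h(p_I)$, where $h(p)=p/(k_I-pj)$. We have $1/(2k_I)\le h(1/2)\le1/2$, and $0\le h'(p)\le16/k_I$ on $[1/2,3/4]$. Bounding the divergence of this answer by its $\chi^2$-divergence, we get at most
\[
4k_I\Bigl(\frac{16\kappa q_I}{k_I}\Bigr)^2\le2048\,\kappa^2\frac{u_I^3}{|I|}=O\Bigl(\frac{\sqrt\ell\,\Delta}H\Bigr).
\]
By the chain rule and (\ref{kl}), $t=\Omega(\sqrt\ell H/\Delta)$. For any smaller $t$ we thus have $\Pr_1(T>t)>1/2$, and the same holds for some fixed list. \qed
\end{proof}

\section{Conclusions}

The variance bound (\ref{dklr}) for the sum problem can be improved by using the positions of the items, while keeping the guarantee on every list. Scan-Sum matches Neyman's allocation for the best partition into intervals, with a leading constant arbitrarily close to the optimal one, and neither of its two other terms can be removed. The bound is not claimed to be optimal on each individual list, since an algorithm tailored to one list can simply verify that list~\cite{NRTT}. Two questions remain open: the best dependence of $C$ on $\gamma$, and whether a bound free of extra logarithms holds for two-dimensional tables partitioned into rectangles.

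\end{document}
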